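\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newcommand{\eps}{\varepsilon}
\newcommand{\vx}{\mathbf x}
\newcommand{\vz}{\mathbf z}
\newcommand{\vw}{\mathbf w}
\newcommand{\veta}{\bm\eta}
\newcommand{\mW}{\mathbf W}
\newcommand{\hW}{\widehat{\mathbf W}}
\newcommand{\hz}{\widehat{\mathbf z}}
\newcommand{\sG}{\mathcal G}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Adversarial Risk Bounds for Effectively Sparse Networks\\ through Rounding toward Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
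A neural network that resists adversarial perturbations of its training set need not resist them on new data.
Balda, Behboodi, Koep and Mathar bounded the adversarial risk under $\ell_\infty$ attacks in terms of the effective sparsity of the weights, with only logarithmic dependence on the dimensions.
Their proof compresses each layer in three stages and distributes the error over the layers by a recursive schedule.
We give a simpler proof, in which compression is a single operation: every weight is rounded toward zero.
The inequality $\min(a,b)\le\sqrt{ab}$ bounds the error, and the rounded matrices are counted as integer points of an $\ell_1$ ball.
The only outside result used is Hoeffding's inequality.
The same argument gives explicit constants, removes the requirement that the attack be small compared with the margin, and bounds the risk of the original network as well as that of the compressed one.
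\end{abstract}

\section{Introduction}

Small, deliberately chosen changes to an input can alter the prediction of a neural network \cite{goodfellow}.
Adversarial training \cite{madry} produces networks that withstand such changes on the training set, and one would like to know when this property carries over to unseen data.
The question is delicate for $\ell_\infty$ attacks.
A perturbation of size $\eps$ in $n$ dimensions can have Euclidean length $\eps\sqrt n$, so arguments based on Euclidean norms tend to lose a power of the dimension.

Balda et al.\ \cite{balda} showed that this loss can be avoided when the weight matrices are approximately sparse.
Their main theorem (Theorem~3 of the arXiv version, restated below as Corollary~\ref{cor:balda}) makes two assumptions on each layer.
One bounds the $\ell_{1/2}$ quasi-norm of every column, and the other bounds the total absolute weight.
They use each assumption to justify a pruning step, and then discretize the weights that remain.

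We observe that discretization alone is enough, provided that the grid is coarse and the rounding is toward zero.
The first assumption then bounds the rounding error, and the second bounds the number of possible outcomes.

\subsection{Related Work}

The works closest to this note are the following.
\begin{itemize}
\item Balda et al.\ \cite{balda} adapt the compression framework of Arora et al.\ \cite{arora}.
In each layer they keep the heaviest columns, then keep the largest entries of those columns, and finally move to a nearby point of a covering set.
The analysis uses two estimates for best $s$-term approximation, a count of supports, and the volumetric covering bound for the $\ell_1$ ball.
A recursively defined sequence of tolerances ties the layers together.
The theorem and its hypotheses are due to them, and we know of no other earlier proof.
\item Xiao et al.\ \cite{xiao22} reduce covering an adversarial loss class to covering the weight matrices, and obtain bounds that grow polynomially with the width.
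They compare two networks at a common perturbed input, which they call an intermediate adversarial example. We use the same observation.
A later paper \cite{xiao24} states bounds with logarithmic dependence on the width.
These involve spectral norms and the Euclidean norm of the perturbed inputs, which can be $(1+\eps)\sqrt n$ in the present setting.
\item Coding an approximately sparse vector by quantizing its coordinates is a classical idea in data compression; see Donoho \cite{donoho}.
Sharp entropy estimates are known for $\ell_p$ balls \cite{kv} and for mixed-norm balls \cite{mu}, but we do not need them.
Our count of integer matrices is the one familiar from Maurey's empirical method \cite{pisier}, which Bartlett et al.\ \cite{bft} applied to networks. No sampling is needed here.
\end{itemize}
The layerwise telescoping estimate and the passage from a uniform cover to a margin bound are also standard \cite{bartlett98,ab}.
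What we add is the observation that one scalar rounding exploits both sparsity assumptions at once.

\subsection{Our Contributions}

\begin{itemize}
\item We prove the main theorem of \cite{balda} without pruning, sparse approximation estimates, volume arguments or a schedule of tolerances.
The construction has one parameter $k$, the number of units of weight that a layer may use, and $k$ is the same for all layers.
\item With no further steps, the proof covers every attack size $\eps\ge0$, whereas \cite{balda} requires $\eps<\gamma/4$ at margin $\gamma$.
It also bounds the risk of the uncompressed network.
\end{itemize}

\subsection{Notation}

For a vector $\vw$ and $p>0$ we write $\norm{\vw}_p=(\sum_i|w_i|^p)^{1/p}$.
In particular, $\norm{\vw}_{1/2}=(\sum_i\sqrt{|w_i|})^2$.
For a matrix $\mW$, the largest $\ell_1$-norm of a column is $\norm{\mW}_{1,\infty}$, and the sum of the absolute values of all entries is $\norm{\mW}_{1,1}$.
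The triangle inequality, applied in each coordinate, gives
\begin{equation}\label{eq:op}
\norm{\mW^\T\vx}_\infty\le\norm{\mW}_{1,\infty}\norm{\vx}_\infty .
\end{equation}
Logarithms are natural. As in \cite{balda}, the symbol $\tO$ hides logarithmic factors, including logarithms of the layer dimensions.

\section{Problem Setup}

We work in the setting of \cite{balda}.
Labelled examples $(\vx,y)$ follow a distribution $\mathcal D$, where $\vx\in\R^n$ satisfies $\norm{\vx}_\infty\le1$ and $y\in\{1,\dots,K\}$ with $K\ge2$.
The margin of a score function $f:\R^n\to\R^K$, and its margin under attacks of size $\eps\ge0$, are
\[
\ell(f;\vx,y)=[f(\vx)]_y-\max_{i\ne y}[f(\vx)]_i ,
\qquad
\ell_\eps(f;\vx,y)=\inf_{\norm{\veta}_\infty\le\eps}\ell(f;\vx+\veta,y).
\]
Given $\gamma\ge0$ and a training set of $m$ independent examples $(\vx_i,y_i)\sim\mathcal D$, let
\[
L^\eps_\gamma(f)=\mathbb P_{(\vx,y)\sim\mathcal D}\bigl[\ell_\eps(f;\vx,y)\le\gamma\bigr],
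\qquad
\widehat L^\eps_\gamma(f)=\frac1m\,\bigl|\{i:\ell_\eps(f;\vx_i,y_i)\le\gamma\}\bigr| .
\]
The quantity to be bounded is the adversarial risk $L_0^\eps$.

For a function $g$ fixed before the sample is drawn, $\widehat L^\eps_\gamma(g)$ is an average of $m$ independent $\{0,1\}$-valued variables with mean $L^\eps_\gamma(g)$.
In this situation Hoeffding's inequality \cite{hoeffding} states that
\begin{equation}\label{eq:hoeffding}
\mathbb P\bigl[L^\eps_\gamma(g)>\widehat L^\eps_\gamma(g)+t\bigr]\le e^{-2mt^2}
\qquad\text{for all }t>0 .
\end{equation}

\section{Main Results}

We first compress a single linear map, and then apply the same operation to each layer of a network.
The proofs are in Appendix~\ref{app:proofs}.

\subsection{Linear Classifier}

Consider the score function $\vx\mapsto\mW^\T\vx$.
By \eqref{eq:op}, an approximation of $\mW$ in the norm $\norm{\cdot}_{1,\infty}$ controls the scores at all bounded inputs, including those chosen by an adversary.
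The following definition collects the hypotheses of \cite{balda}.

\begin{definition}[Admissible matrix]
Let $\bar s_1,\bar s_2\ge1$. A matrix $\mW$ is \emph{$(\bar s_1,\bar s_2)$-admissible} if $\norm{\mW}_{1,\infty}\le1$ and
\begin{itemize}
\item each column $\vw$ is \emph{effectively $\bar s_1$-sparse}, that is, $\norm{\vw}_{1/2}\le\bar s_1\norm{\vw}_1$;
\item $\mW$ is \emph{effectively joint $\bar s_2$-sparse}, that is, $\norm{\mW}_{1,1}\le\bar s_2\norm{\mW}_{1,\infty}$.
\end{itemize}
\end{definition}

In particular, an admissible matrix has $\norm{\mW}_{1,1}\le\bar s_2$, and its columns have $\norm{\vw}_{1/2}\le\bar s_1$.
We compress it by rounding each entry toward zero to a multiple of a step $\tau>0$:
\[
Q_\tau(a)=\operatorname{sign}(a)\,\tau\,\lfloor|a|/\tau\rfloor .
\]
This map does not increase absolute values, and
\begin{equation}\label{eq:key}
|a-Q_\tau(a)|\le\min(\tau,|a|)\le\sqrt{\tau|a|}.
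\end{equation}
The square root in \eqref{eq:key} is exactly what the $\ell_{1/2}$ assumption allows us to sum.

\begin{lemma}\label{lem:round}
Let $k>0$ and $\tau=\bar s_2/k$.
If $\mW\in\R^{p\times q}$ is $(\bar s_1,\bar s_2)$-admissible, then $\hW=Q_\tau(\mW)$ satisfies
\[
\norm{\hW}_{1,\infty}\le1
\qquad\text{and}\qquad
\norm{\mW-\hW}_{1,\infty}\le\sqrt{\bar s_1\bar s_2/k}.
\]
As $\mW$ ranges over all such matrices, $\hW$ takes at most $(2pq+1)^k$ values.
\end{lemma}

\subsection{Neural Networks}

Fix dimensions $n_0=n,n_1,\dots,n_d=K$ and a $1$-Lipschitz activation $\phi:\R\to\R$ with $\phi(0)=0$, such as the ReLU.
A tuple $\mW=(\mW^1,\dots,\mW^d)$ with $\mW^j\in\R^{n_{j-1}\times n_j}$ defines the network
\[
f_\mW(\vz)=\vz^d,\qquad \vz^0=\vz,\qquad \vz^j=\phi\bigl((\mW^j)^\T\vz^{j-1}\bigr)\quad(j=1,\dots,d),
\]
where $\phi$ acts on each coordinate.
Fix also sparsity levels $\bar s_1^j,\bar s_2^j\ge1$, and call the tuple $\mW$ admissible if each $\mW^j$ is $(\bar s_1^j,\bar s_2^j)$-admissible.

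We apply Lemma~\ref{lem:round} to all layers with the same $k$.
The errors of the layers add up, and $k$ is chosen so that no score moves by more than $\gamma/4$.

\begin{theorem}\label{thm:main}
Let $\gamma>0$, $\eps\ge0$ and $\delta\in(0,1)$, and set
\[
k=\Biggl(\frac{4(1+\eps)}{\gamma}\sum_{j=1}^d\sqrt{\bar s_1^j\bar s_2^j}\Biggr)^2,
\qquad
\hW^j=Q_{\bar s_2^j/k}(\mW^j),
\qquad
N=\max_{1\le j\le d} n_{j-1}n_j .
\]
Then the set $\sG=\{f_{\hW}:\mW\text{ admissible}\}$ has at most $(2N+1)^{dk}$ elements.
With probability at least $1-\delta$ over the training set, all admissible $\mW$ simultaneously satisfy
\[
\max\bigl\{L_0^\eps(f_{\hW}),\,L_0^\eps(f_\mW)\bigr\}
\le\widehat L_\gamma^\eps(f_\mW)+\sqrt{\frac{dk\log(2N+1)+\log(1/\delta)}{2m}} .
\]
\end{theorem}

The main theorem of Balda et al.\ follows by substituting the value of $k$.

\begin{corollary}[{\cite[Theorem 3]{balda}}]\label{cor:balda}
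Let $\gamma>0$ and $0\le\eps<\gamma/4$.
Consider the $d$-layer ReLU networks $f_\mW$ in which each $\mW^j$ has $\norm{\mW^j}_{1,\infty}=1$, has effectively $\bar s_1^j$-sparse columns, and is effectively joint $\bar s_2^j$-sparse.
There is a finite set $\sG$ containing a compressed version $f_{\hW}$ of each of them such that, with high probability, all of them satisfy
\[
L_0^\eps(f_{\hW})\le\widehat L_\gamma^\eps(f_\mW)
+\tO\left(\sqrt{\frac dm\left(\frac{1+\gamma/2-\eps}{\gamma/2-2\eps}\right)^2
\Biggl(\sum_{j=1}^d\sqrt{\bar s_1^j\bar s_2^j}\Biggr)^2}\right).
\]
More precisely, the probability is at least $1-1/|\sG|$, which is the convention of \cite{balda}, and the factor hidden by $\tO$ is at most $2\sqrt{\log(2N+1)}$.
\end{corollary}

The restriction $\eps<\gamma/4$ arises in \cite{balda} because the two networks are evaluated at different perturbations, so that their inputs already differ by up to $2\eps$.
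When they are evaluated at the same perturbation, the initial error is zero and the restriction disappears.

The logarithms hidden in the two proofs are not identical, but both involve all the layer dimensions.
In \cite{balda} these enter through the binomial coefficients that count the retained columns and entries.
Some dependence on $n$ is unavoidable.
To see this, let $\vx$ be uniform on $\{-1,1\}^n$ with $n=4^m$, and let $y\in\{1,2\}$ be uniform and independent of $\vx$.
Every classifier then has risk at least $1/2$.
However, with probability at least $1-e^{-2^m}$, some coordinate $i$ equals $2y-3$ on the whole training set.
The one-layer ReLU network with columns $-\mathbf e_i$ and $\mathbf e_i$ is $(1,2)$-admissible, and it has $\widehat L^\eps_{1/2}=0$ for every $\eps<1/2$.

\appendix
\section{Deferred Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Rounding does not increase absolute values, so $\norm{\hW}_{1,\infty}\le1$ and $\norm{\hW}_{1,1}\le\bar s_2$.
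By \eqref{eq:key}, each column $\vw$ of $\mW$ satisfies
\[
\norm{\vw-Q_\tau(\vw)}_1\le\sum_i\sqrt{\tau|w_i|}=\sqrt{\tau\norm{\vw}_{1/2}}\le\sqrt{\bar s_1\bar s_2/k}.
\]
Finally, $\hW/\tau$ is an integer matrix whose absolute entries sum to at most $\bar s_2/\tau=k$.
It is therefore a sum of $\lfloor k\rfloor$ matrices, each of which is zero or has a single non-zero entry equal to $\pm1$.
There are $2pq+1$ choices for each summand.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The set $\sG$ does not depend on the sample, and $|\sG|\le(2N+1)^{dk}$ by Lemma~\ref{lem:round}.

Let $\mW$ be admissible and $\norm{\vz}_\infty\le1+\eps$.
Write $\vz^j$ and $\hz^j$ for the outputs of layer $j$ of $f_\mW$ and $f_{\hW}$ on the input $\vz$.
By \eqref{eq:op} and $|\phi(a)|\le|a|$, we have $\norm{\vz^j}_\infty\le1+\eps$ for all $j$.
Since $\phi$ is $1$-Lipschitz, \eqref{eq:op} and Lemma~\ref{lem:round} give
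\begin{align*}
\norm{\vz^j-\hz^j}_\infty
&\le\norm{(\mW^j-\hW^j)^\T\vz^{j-1}}_\infty+\norm{(\hW^j)^\T(\vz^{j-1}-\hz^{j-1})}_\infty\\
&\le(1+\eps)\sqrt{\bar s_1^j\bar s_2^j/k}+\norm{\vz^{j-1}-\hz^{j-1}}_\infty .
\end{align*}
Summing over $j$, with $\vz^0=\hz^0$ and our choice of $k$, yields $\norm{f_\mW(\vz)-f_{\hW}(\vz)}_\infty\le\gamma/4$.
The two margins thus differ by at most $\gamma/2$ at every perturbed input $\vz=\vx+\veta$.
Taking infima over $\veta$, we obtain for every example $(\vx,y)$
\begin{equation}\label{eq:margin}
\bigl|\ell_\eps(f_\mW;\vx,y)-\ell_\eps(f_{\hW};\vx,y)\bigr|\le\gamma/2 .
\end{equation}

Let $t$ be the square-root term in the claimed risk bound, so that $|\sG|e^{-2mt^2}\le\delta$.
By \eqref{eq:hoeffding} and a union bound, with probability at least $1-\delta$ we have $L^\eps_{\gamma/2}(g)\le\widehat L^\eps_{\gamma/2}(g)+t$ for all $g\in\sG$.
On this event, every admissible $\mW$ satisfies
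\[
\max\bigl\{L_0^\eps(f_{\hW}),L_0^\eps(f_\mW)\bigr\}
\le L^\eps_{\gamma/2}(f_{\hW})
\le\widehat L^\eps_{\gamma/2}(f_{\hW})+t
\le\widehat L^\eps_\gamma(f_\mW)+t ,
\]
where the first and last inequalities use \eqref{eq:margin}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:balda}]
Apply Theorem~\ref{thm:main} with $\delta=(2N+1)^{-dk}\le1/|\sG|$.
The square-root term becomes $\sqrt{dk\log(2N+1)/m}$.
Since $0\le\eps<\gamma/4$, we have $1+\eps\le1+\gamma/2-\eps$ and $0<\gamma/2-2\eps\le\gamma/2$. Hence
\[
\sqrt k=2\,\frac{1+\eps}{\gamma/2}\sum_{j=1}^d\sqrt{\bar s_1^j\bar s_2^j}
\le2\,\frac{1+\gamma/2-\eps}{\gamma/2-2\eps}\sum_{j=1}^d\sqrt{\bar s_1^j\bar s_2^j}. \qedhere
\]
\end{proof}

\end{document}
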